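# A smallest hidden Markov model that is NP-hard to decode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brejová, Brown and Vinař showed that finding the most probable annotation of a sequence is NP-hard for a fixed hidden Markov model (HMM) with 34 states. We determine how small such a model can be. We prove NP-hardness for an HMM with four states, seven transitions, two labels and two output symbols. Its topology is a path with one self-loop, and the result holds for all rational probabilities in an explicit four-parameter region. Unless P = NP, none of the four numbers can be lowered, even at the expense of the other three. Here size is measured without silent states, and hardness refers to many-one reductions.

*Keywords:* Hidden Markov models; NP-hardness; Sequence annotation; Most probable annotation; Matrix products

## 1. Introduction

We identify the size at which exact decoding of a fixed hidden Markov model becomes intractable.

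When an HMM is used to annotate sequences, several of its states may carry the same label. The probability of an annotation is then a sum over state paths, and the Viterbi algorithm need not find the best annotation. Brejová, Brown and Vinař [2] proved that the difficulty persists when the model is fixed and only the sequence varies. Their HMM has 34 states, and contains sub-models that do arithmetic and evaluate clauses. They also observed that every HMM with three non-silent states can be decoded in polynomial time, and they left the four-state case open.

One might expect a hard model to need room for such machinery. We show that it does not. Consider the HMM

$$o_1\;\rightleftarrows\; g_1\;\rightleftarrows\; g_2\;\rightleftarrows\; o_2,\qquad\text{with a self-loop at } g_1 .$$

The inner states $g_1,g_2$ are labeled gray and always emit 1. The outer states $o_1,o_2$ are labeled white and emit a fair random bit. Each of the three transitions between gray states has probability $1/4$, which determines the other four. The model starts in $g_1$.

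Finding the most probable annotation in this HMM is NP-hard (Theorem 5). The same holds for a four-parameter family of rational probabilities on this topology. We also show that the example is smallest in every respect (Theorem 9). A fixed HMM with rational probabilities and no silent states can be decoded in polynomial time if it has at most three states, at most six transitions, or one label. If it has one output symbol, it is not NP-hard under many-one reductions unless P = NP.

## 2. Background and related work

An HMM has finitely many states. Each state has a label, a distribution over output symbols, and a distribution over next states. A *transition* is a pair of states with non-zero transition probability. All probabilities in this paper are rational. We assume that there are no silent states. Eliminating them does not change the emitting states, labels or symbols, and we count transitions after the elimination.

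An *annotation* of a sequence $x_1\dots x_n$ is a string of $n$ labels. Its probability is the total probability of generating the sequence along a state path with those labels. For a fixed HMM, the *decoding problem* asks whether a given sequence has an annotation with probability at least a given rational threshold. The forward algorithm evaluates any one annotation in polynomial time. Hence the decoding problem is in NP, and finding a most probable annotation solves it.

When the model is part of the input, hardness of this problem and of the closely related most probable string problem was shown by Goodman [5], Casacuberta and de la Higuera [3], and Lyngsø and Pedersen [9]. For a fixed model, we know of no published improvement on the 34 states of [2]. Nánási, Vinař and Brejová [10] give a hard HMM with eight states and eight symbols for a different criterion, the most probable footprint.

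Decoding is a special case of MAP inference in tree-shaped Bayesian networks. De Campos [4] proved MAP NP-hard in polytrees with binary variables, and in HMM-shaped trees with bounded domains. In those results the probability tables are part of the input. He also gave a fully polynomial approximation scheme for networks of bounded treewidth and domain size. That scheme applies to every fixed HMM, so a hardness proof in our setting must rely on very small differences in probability.

The closest predecessor of our reduction is due to Jantsch, Piribauer and Baier [6]. They encode the partition problem by choices between $2\times2$ rotation matrices, and we borrow this use of rotations. Their matrices are part of the input, and they pass to dimension three to make them non-negative. We have only two dimensions, and only three fixed non-negative matrices.

## 3. A four-state HMM

**Definition 1** *(The path HMM).* The HMM $H(\alpha,\beta,\gamma,p)$ starts in $g_1$ and is given by the following table, where $q_1=1-\alpha-\beta$ and $q_2=1-\gamma$.

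| State | Label | Transitions | Emissions |
|---|---|---|---|
| $g_1$ | gray | $g_1:\alpha,\quad g_2:\beta,\quad o_1:q_1$ | always 1 |
| $g_2$ | gray | $g_1:\gamma,\quad o_2:q_2$ | always 1 |
| $o_1$ | white | $g_1:1$ | 1 with probability $p$, otherwise 0 |
| $o_2$ | white | $g_2:1$ | 1 with probability $p$, otherwise 0 |

The parameters are *admissible* if they are rational, all of $\alpha,\beta,\gamma,q_1,q_2,p,1-p$ are positive, and

$$q_1<q_2,\qquad \frac{\alpha^2+\beta\gamma}{q_1}+\frac{\beta\gamma}{q_2}<p. \tag{1}$$

The example in the introduction is $H(\frac14,\frac14,\frac14,\frac12)$. For it, the inequalities (1) read $\frac12<\frac34$ and $\frac13<\frac12$.

Fix admissible parameters, and put

$$\sigma=\sqrt{\beta\gamma},\quad \delta=\sqrt{\beta/\gamma},\quad h=\frac{\alpha}{\sigma},\quad t=h^2+1,\quad r=\frac{q_2}{q_1},\quad w=\frac{pq_1}{\sigma^2}.$$

Then (1) becomes

$$r>1,\qquad \tau:=\frac{rt+1}{wr}<1. \tag{2}$$

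We will express probabilities of annotations using the three matrices

$$S=\begin{pmatrix}h&1\\1&0\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&r\end{pmatrix},\qquad W=wD .$$

A *word* is a string over two letters $\mathtt s,\mathtt d$ that ends in $\mathtt d$. For a word $\omega$, let $x(\omega)$ be the binary sequence obtained by replacing each $\mathtt s$ by 1 and each $\mathtt d$ by 01, and then prepending a 1.

A *reading* of $\omega$ divides it into consecutive pieces $\mathtt d$, $\mathtt s$ and $\mathtt{ss}$. The matrix of a reading is the product obtained by replacing these pieces by $D$, $S$ and $W$, respectively. For example, a maximal run $\mathtt{ss}$ can be read as $S^2$ or $W$, and a maximal run $\mathtt{sss}$ as $S^3$, $SW$ or $WS$.

Let $e_1,e_2$ be the standard column vectors, and let $f=(1,\delta)^T$.

**Lemma 2.** *Let $\omega$ be a word with $i$ letters $\mathtt s$ and $j$ letters $\mathtt d$. Distinct readings of $\omega$ determine distinct annotations of $x(\omega)$, and all other annotations have probability zero. The annotation of a reading with matrix $\Pi$ has probability*

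$$\sigma^{i}\,\big((1-p)q_1\big)^{j}\cdot e_1^T\,\Pi f .$$

**Proof.** Consider an annotation of non-zero probability. Its first position is gray, every 0 is white, and no two white positions are adjacent. In particular, the last position is gray. Cut the annotation after every gray position. Apart from the first position, each piece is a gray 1, a white–gray pair emitting 11, or a white–gray pair emitting 01. These divisions are exactly the readings of $\omega$.

Each piece leads from a gray state to a gray state. The probabilities for the three kinds of pieces form the matrices

$$S_0=\begin{pmatrix}\alpha&\beta\\ \gamma&0\end{pmatrix},\qquad W_0=p\begin{pmatrix}q_1&0\\0&q_2\end{pmatrix},\qquad D_0=(1-p)\begin{pmatrix}q_1&0\\0&q_2\end{pmatrix}.$$

The annotation has probability $e_1^T\Pi_0(1,1)^T$, where $\Pi_0$ is the corresponding product. Let $\Delta=\operatorname{diag}(1,\delta)$. The map $X\mapsto\Delta X\Delta^{-1}$ sends the three matrices to $\sigma S$, $\sigma^2W$ and $(1-p)q_1D$. Since $e_1^T\Delta^{-1}=e_1^T$ and $\Delta(1,1)^T=f$, the formula follows. □

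Some restriction on the probabilities is needed for hardness. If $q_1<q_2$ and $pq_2\le\beta\gamma$, then $W_0\le S_0^2$ entrywise. Relabeling an interior white 1 as gray then never lowers the probability, and only the last label remains to be decided.

## 4. Decoding the four-state HMM is NP-hard

In this section, constants may depend on the HMM but not on the instance being reduced. A matrix or vector is *positive* if all its entries are. The norm of a matrix is its largest absolute row sum. All fixed matrices and vectors below have entries in $\mathbb Q(\sigma)$, so they can be computed to $N$ bits in time polynomial in $N$.

### *4.1. Forced words and switches*

The reduction uses two kinds of components. The first leaves the decoder no choice, and lets us write a matrix into the sequence.

**Definition 3** *(Forced words and realizable matrices).* A word is *forced* if it begins and ends in $\mathtt d$ and does not contain $\mathtt{ss}$. A forced word $\omega$ has one reading, whose matrix we denote by $\Pi(\omega)$.

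A matrix is *realizable* if it has a neighborhood on which the following task can be solved. Given a rational matrix $X$ in the neighborhood and an integer $N$, compute a forced word $\omega$ and a rational $\mu>0$ with

$$\|\mu\,\Pi(\omega)-X\|\le 2^{-N},$$

in time polynomial in $N$ and the size of $X$.

The second component offers a choice. We need its two alternatives to differ by an exponentially small rotation that we can prescribe. The readings of a single run $\mathtt{ss}$ or $\mathtt{sss}$ are far apart, so we combine three runs and make their differences cancel. Suppose the runs $\mathtt{ss}$, $\mathtt{sss}$, $\mathtt{ss}$ are separated by forced words with matrices $Y$ and $Y'$. There are then twelve *outcomes*

$$P_1\,Y\,P_2\,Y'\,P_3,\qquad P_1,P_3\in\{S^2,W\},\quad P_2\in\{SW,WS,S^3\}.$$

We use this formula for arbitrary matrices $Y,Y'$. Two of the outcomes are *intended*:

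$$M(Y,Y')=S^2\,Y\,SW\,Y'\,W,\qquad M'(Y,Y')=W\,Y\,WS\,Y'\,S^2 .$$

They consist of the same factors, so they always have equal determinants.

**Definition 4** *(Switch).* A *switch* consists of a positive matrix $Y_*$ with positive determinant and a positive row vector $u$, both over $\mathbb Q(\sigma)$, such that:

(a) $Y_*$ and $Y_*^T$ are realizable.

(b) For the pair $(Y_*,Y_*^T)$, the two intended outcomes are the same matrix $M_*$.

(c) Each of the other ten outcomes $C$ of this pair satisfies $uCu^T<uM_*u^T$.

(d) For every $G$ with determinant 1 that is close enough to the identity $I$, there are $Y,Y'$ within distance $O(\|G-I\|)$ of $Y_*,Y_*^T$ such that
$$M(Y,Y')=G\,M'(Y,Y').$$
Given $G$ to $O(N)$ bits, we can compute $Y$ and $Y'$ to $N$ bits in time polynomial in $N$.

### *4.2. The reduction*

**Theorem 5.** *For all admissible parameters, the decoding problem for $H(\alpha,\beta,\gamma,p)$ is NP-complete.*

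**Proof.** We use two facts proved in Section 4.3. By Lemma 7, a switch $(Y_*,u)$ exists. By Lemma 6, every positive matrix of rank one has a neighborhood in which all matrices with positive determinant are realizable.

We reduce from SUBSET-SUM [7]. Given positive integers $a_0,a_1,\dots,a_m$, it asks for a set $J\subseteq\{1,\dots,m\}$ with $\sum_{i\in J}a_i=a_0$. We first build a chain of $m$ switches from real matrices, and then approximate these matrices by forced words.

*Fixed matrices.* The matrix $M_*$ is positive. Its determinant is negative, since it contains three factors $S$ and all its other factors have positive determinant. Define

$$v=\frac{M_*u^T}{uM_*u^T},\qquad T=\begin{pmatrix}u_1&u_2\\-v_2&v_1\end{pmatrix}.$$

Then $v$ is positive, $\det T=uv=1$, $uT^{-1}=e_1^T$ and $Tv=e_1$. For a rational $\kappa\in(-1,0)$, let

$$\Lambda=\operatorname{diag}(1,\kappa),\qquad Q=T^{-1}\Lambda T,\qquad X_*=M_*^{-1}Q .$$

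We have $\det X_*=\kappa/\det M_*>0$. As $\kappa\to0$, the matrix $Q$ tends to $vu$, so $X_*$ tends to the positive rank-one matrix $u^Tu/(uM_*u^T)$. Using property (c), we can therefore fix $\kappa$ so that $X_*$ is positive and realizable, and

$$X_*(M_*-C)X_*\ \text{ is positive for each of the ten unintended outcomes } C. \tag{3}$$

For the two ends of the chain, write $\xi=uM_*$ and take

$$B=\begin{pmatrix}\xi_1&\xi_2\\ \xi_1&\xi_2+\eta\end{pmatrix},\qquad B'=\frac12\begin{pmatrix}v_1+\eta&(v_1-\eta)/\delta\\ v_2&v_2/\delta\end{pmatrix}.$$

For $\eta=0$ these are positive matrices of rank one, and for $\eta>0$ their determinants are positive. Fix a small rational $\eta>0$ for which both are positive and realizable. We have

$$e_1^TBX_*=uQ=u,\qquad B'f=v. \tag{4}$$

*Encoding the instance.* Let $A=a_0+\dots+a_m$ and $\varepsilon=\varepsilon_0|\kappa|^m/A$, where the rational constant $\varepsilon_0\in(0,1]$ is chosen below. Let $R(\theta)$ be the rotation matrix with angle $\theta$, and define

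$$G_0=T^{-1}R(-\varepsilon a_0)\,T,\qquad G_i=T^{-1}\Lambda^{1-i}R(\varepsilon a_i)\,\Lambda^{i-1}T\quad(1\le i\le m).$$

These matrices have determinant 1. Conjugation by $\Lambda^{i-1}$ enlarges norms by a factor of at most $|\kappa|^{-m}$. Hence $\|G_i-I\|=O(\varepsilon_0)$, uniformly in $i$ and in the instance.

For small $\varepsilon_0$ and $1\le i\le m$, property (d) gives matrices $Y_i,Y_i'$ whose intended outcomes satisfy $M_i=G_iM_i'$. We join the switches by the matrices

$$X_0=X_*G_0,\qquad X_i=(M_i')^{-1}Q\quad(1\le i\le m).$$

The matrices $Y_i,Y_i',X_i$ are within $O(\varepsilon_0)$ of $Y_*,Y_*^T,X_*$, respectively. We fix $\varepsilon_0$ so small that all of them are positive and lie in the neighborhoods of Definition 3, at a constant distance from their boundaries. By (3), we can also require that

$$X_{i-1}(M_i'-C)X_i\ \text{ is positive for each unintended outcome } C \text{ of } (Y_i,Y_i'). \tag{5}$$

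*The value of the chain.* For a choice of one outcome $C_i$ of each pair $(Y_i,Y_i')$, let

$$V(C_1,\dots,C_m)=e_1^T\,B\,X_0\,C_1X_1\,C_2X_2\cdots C_mX_m\,B'f .$$

The row vector to the left of $X_{i-1}$ and the column vector to the right of $X_i$ are positive, whatever the other choices are. By (5), replacing an unintended $C_i$ by $M_i'$ increases $V$. The maximum therefore uses only intended outcomes.

Suppose that $C_i=M_i$ for $i\in J$, and $C_i=M_i'$ otherwise. Put $\theta_i=\varepsilon a_i$ for $i\in J$, and $\theta_i=0$ otherwise. In both cases,

$$C_iX_i=T^{-1}\Lambda^{1-i}R(\theta_i)\,\Lambda^{i}\,T .$$

The powers of $\Lambda$ in consecutive factors cancel. By (4),

$$V=e_1^T\,R(-\varepsilon a_0)R(\theta_1)\cdots R(\theta_m)\,\Lambda^me_1=\cos\Big(\varepsilon\Big(\sum_{i\in J}a_i-a_0\Big)\Big).$$

The angle is an integer multiple of $\varepsilon$, and its absolute value is at most $\varepsilon A\le1$. Thus $\max V=1$ for a "yes" instance. For a "no" instance, $\max V\le\cos\varepsilon\le1-\varepsilon^2/3$.

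*The sequence.* All of the matrices $B,B',X_i,Y_i,Y_i'$ can be computed to $N$ bits in time polynomial in $N$ and the size of the instance. For each such matrix $X$, realizability gives a forced word $[X]$ and a rational scale factor that together approximate $X$ within $2^{-N}$. Form the word

$$\omega=[B]\,[X_0]\;\prod_{i=1}^m\Big(\mathtt{ss}\,[Y_i]\,\mathtt{sss}\,[Y_i']\,\mathtt{ss}\,[X_i]\Big)\;[B'] .$$

Forced words begin and end in $\mathtt d$, so the readings of $\omega$ correspond exactly to the $12^m$ choices of outcomes.

Let $\widetilde V$ be defined like $V$, using the scaled approximations. The product has $O(m)$ factors of bounded norm, so $|\widetilde V-V|\le2^{O(m)-N}$ for every choice. Some $N=O(m+\log A)$ makes this at most $\varepsilon^2/10$.

By Lemma 2, the annotations of $x(\omega)$ with non-zero probability have probabilities $Z\widetilde V$. Here $Z>0$ does not depend on the annotation. It is a rational number or a rational multiple of $\sigma$, and we can compute it in polynomial time. The best annotation has probability at least $Z(1-\varepsilon^2/10)$ for a "yes" instance, and less than $Z(1-\varepsilon^2/5)$ for a "no" instance. We output $x(\omega)$ and a rational threshold between these two numbers. □

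### *4.3. Constructing the components*

It remains to prove the two facts used above. For the first, we surround a letter $\mathtt s$ by long runs of $\mathtt d$. This makes the relative contribution of the self-loop exponentially small, by an amount that we control.

**Lemma 6.** *Let $X^\circ$ be a positive matrix with positive determinant. Suppose that, for $k=0$ or $k=1$, both diagonal entries of $X^\circ D^k$ exceed $\sqrt{\det(X^\circ D^k)}$. Then $X^\circ$ is realizable. In particular, every matrix with positive determinant that is close enough to a given positive rank-one matrix is realizable.*

**Proof.** Write

$$U(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix},\qquad L(y)=\begin{pmatrix}1&0\\y&1\end{pmatrix}.$$

Take a compact neighborhood of $X^\circ$ on which the hypotheses hold with the same $k$. For $X$ in it, let $\widehat X=XD^k/\sqrt{\det(XD^k)}$, and set

$$y_1=\frac{\widehat X_{22}-1}{\widehat X_{12}},\qquad y_2=\widehat X_{12},\qquad y_3=\frac{\widehat X_{11}-1}{\widehat X_{12}} .$$

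These numbers are positive and bounded by a constant. The matrices $\widehat X$ and $L(y_1)U(y_2)L(y_3)$ agree on the diagonal and in the non-zero upper right entry. Both have determinant 1, so they are equal. Hence

$$X=\sqrt{\det(XD^k)}\;L(y_1)\,U(y_2)\,L(y_3)\,D^{-k}. \tag{6}$$

Forced words are closed under concatenation, so it suffices to approximate each of the four matrix factors.

For $i\ge1$,

$$D^iSD^i=r^i\begin{pmatrix}hr^{-i}&1\\1&0\end{pmatrix}.$$

Multiplying two such matrices, we find that the forced word $\omega_{i,j}=\mathtt d^i\,\mathtt s\,\mathtt d^{i+j}\,\mathtt s\,\mathtt d^j$ satisfies

$$r^{-i-j}\,\Pi(\omega_{i,j})=U(hr^{-i})\,L(hr^{-j}). \tag{7}$$

Let $\ell\ge2$. Removing the last $k$ letters of $\omega_{\ell,\ell}$ leaves a forced word. Its matrix, scaled by $r^{-2\ell}$, is $D^{-k}+O(r^{-\ell})$.

To approximate $U(y)$ for a bounded $y>0$, expand a rational approximation of $y/h$ greedily in base $r>1$. This gives non-negative integers $n_1,\dots,n_\ell$, bounded by a constant, such that

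$$\bar y:=\sum_{i=1}^{\ell}n_i\,hr^{-i}=y+O(r^{-\ell}).$$

Concatenate $n_i$ copies of $\omega_{i,\ell}$ for each $i$. There are $s=O(\ell)$ copies in total. By (7), the scaled matrix of this word is a product of factors $U(hr^{-i})$, which alone would multiply to $U(\bar y)$, and $s$ unwanted factors $L(hr^{-\ell})$.

Remove the unwanted factors one at a time. Since $\|U(z)\|=\|L(z)\|=1+z\le e^z$ for $z\ge0$, the total change is at most

$$s\,hr^{-\ell}\exp\big(\bar y+s\,hr^{-\ell}\big)=O(\ell r^{-\ell}).$$

The words $\omega_{\ell,i}$ approximate $L(y)$ in the same way.

We substitute these approximations into (6), take $\ell=O(N)$ large enough, and round the square root to a rational number. The resulting word has length $O(N^2)$, and the computation takes polynomial time.

For the last claim, take $k=0$. Near a positive rank-one matrix, the diagonal entries stay bounded away from zero while the determinant tends to zero. □

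**Lemma 7.** *For all admissible parameters, a switch exists.*

**Proof.** We first work with a triangular matrix and the vector $(0,1)$, for which everything can be computed exactly. We then perturb both to make them positive. We will use

$$S^2=\begin{pmatrix}t&h\\h&1\end{pmatrix},\qquad S^3=\begin{pmatrix}h^3+2h&t\\t&h\end{pmatrix},\qquad SW=w\begin{pmatrix}h&r\\1&0\end{pmatrix}=(WS)^T .$$

*The intended outcomes coincide.* For every $Y$ we have $M'(Y,Y^T)=M(Y,Y^T)^T$. We therefore need $M(Y,Y^T)$ to be symmetric. Let

$$Y_0=\begin{pmatrix}1&b\\0&1/r\end{pmatrix},\qquad \nu=h+(r+1)b .$$

Direct multiplication gives

$$Y_0\,SW\,Y_0^T=w\begin{pmatrix}\nu&1\\1/r&0\end{pmatrix},\qquad M(Y_0,Y_0^T)=w^2\begin{pmatrix}t\nu+h/r&rt\\h\nu+1/r&rh\end{pmatrix}. \tag{8}$$

The last matrix is symmetric exactly when $h\nu=rt-1/r$. We achieve this by taking

$$b=b_0:=(r-1)\Big(\frac1{rh}+\frac h{r+1}\Big)>0 .$$

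*The other outcomes are smaller.* We compare the $(2,2)$ entries of the twelve outcomes of $(Y_0,Y_0^T)$. The second rows of $S^2Y_0$ and $WY_0$ are, respectively,

$$\phi=(h,\pi)\quad\text{and}\quad\psi=(0,w),\qquad\text{where}\quad \pi=hb_0+\frac1r=1+h^2\,\frac{r-1}{r+1}.$$

The matrices $S^2$ and $W$ are symmetric. So each $(2,2)$ entry is $P_2$ multiplied by $\phi$ or $\psi$ on the left, and by $\phi^T$ or $\psi^T$ on the right. Up to transposition, the possibilities are

$$\begin{aligned}
&\phi\,SW\psi^T=w^2rh, &&\phi\,WS\,\psi^T=w^2h, &&\phi\,S^3\psi^T=wh(t+\pi),\\
&\psi\,SW\psi^T=0, &&\psi\,S^3\psi^T=w^2h,\\
&\phi\,SW\phi^T=wh(rt+1), &&\phi\,S^3\phi^T=h\big((t+\pi)^2-1\big).
\end{aligned}$$

We have $t+\pi=2(rt+1)/(r+1)=2\tau wr/(r+1)$. Dividing every entry by $w^2rh$ gives the following table.

| $(P_1,P_3)$ | $P_2=SW$ | $P_2=WS$ | $P_2=S^3$ |
|---|---|---|---|
| $(S^2,W)$ | **1** | $1/r$ | $2\tau/(r+1)$ |
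| $(W,S^2)$ | $1/r$ | **1** | $2\tau/(r+1)$ |
| $(W,W)$ | $0$ | $0$ | $1/r$ |
| $(S^2,S^2)$ | $\tau$ | $\tau$ | less than $4r\tau^2/(r+1)^2$ |

The bold entries belong to the intended outcomes. By (2) and the inequality $4r\le(r+1)^2$, the other ten are less than 1.

*The difference can be moved in three directions.* Let $E_{ij}=e_ie_j^T$. For a matrix $Y$ and a vector $z\in\mathbb R^3$, consider the pair

$$\big(Y+z_1E_{12}+z_3E_{22},\ \ Y^T+z_2E_{21}\big). \tag{9}$$

Let $K_j(Y)$ be the partial derivative of $M-M'$ for this pair with respect to $z_j$, at $z=0$. From

$$e_2^T\,SW\,Y_0^T\,W=w^2(1,0),\qquad e_2^T\,WS\,Y_0^T\,S^2=wr\,(t,h)$$

we obtain

$$K_1(Y_0)=w^2\begin{pmatrix}(1-r)t&-rh\\h&0\end{pmatrix},\qquad K_2(Y_0)=-K_1(Y_0)^T,\qquad \big(K_3(Y_0)\big)_{22}=-w^2r^2h .$$

The matrices $K_1(Y_0)$ and $K_2(Y_0)$ have opposite non-zero $(1,1)$ entries and a non-zero sum, so they are linearly independent. Both have a zero $(2,2)$ entry, and $K_3(Y_0)$ does not. Hence all three are linearly independent.

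*Making the entries positive.* Consider

$$Y=\begin{pmatrix}1&b\\c&1/r\end{pmatrix}.$$

Because $(SW)_{22}=0$, the entries of $M(Y,Y^T)$ are affine in $b$, with coefficients that are polynomials in $c$. Symmetry of this matrix is therefore a linear equation in $b$. By (8), the coefficient of $b$ in $M_{21}-M_{12}$ at $c=0$ is $w^2h(r+1)\neq0$. For small $c$, the equation thus has a solution $b_c$ that tends to $b_0$ as $c\to0$. For rational $c$ it lies in $\mathbb Q(\sigma)$.

Let $Y_*$ be this matrix with $b=b_c$, and let $u=(c,1)$, where $c>0$ is a small rational number. Then $Y_*$ is positive with positive determinant, and (b) holds. By continuity, the ten strict inequalities of the table give (c), and $K_1(Y_*),K_2(Y_*),K_3(Y_*)$ remain linearly independent. Both $Y_*D$ and $Y_*^TD$ have diagonal entries 1 and determinant $1-rb_cc<1$. Lemma 6 with $k=1$ gives (a).

*Property (d).* For the pair (9) with $Y=Y_*$, put $\Gamma(z)=M\,(M')^{-1}$. This is smooth near $z=0$, with $\Gamma(0)=I$ and $\det\Gamma(z)=1$. Its partial derivatives at 0 are $K_j(Y_*)M_*^{-1}$. They are linearly independent, and they have trace zero because the determinant is constant. A matrix of trace zero is determined by its entries $(1,1)$, $(1,2)$ and $(2,1)$. Hence the map

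$$F(z)=\big(\Gamma_{11}(z)-1,\ \Gamma_{12}(z),\ \Gamma_{21}(z)\big)$$

has an invertible Jacobian $F'(0)$.

Given $G$, let $y=(G_{11}-1,G_{12},G_{21})$ and consider the iteration

$$z\ \longmapsto\ z-F'(0)^{-1}\big(F(z)-y\big).$$

On a ball around 0 of small constant radius $\rho$, this map has Lipschitz constant at most $1/2$. When $G$ is close enough to $I$, it sends this ball into the ball of radius $3\rho/4$. It therefore has a fixed point $z$, with $|z|\le2|F'(0)^{-1}y|=O(\|G-I\|)$.

At the fixed point, $\Gamma(z)$ and $G$ agree in three entries, including the non-zero $(1,1)$ entry. Both have determinant 1, so $\Gamma(z)=G$. Each iteration halves the distance to the fixed point, up to the rounding error of that step. Thus $O(N)$ iterations with $O(N)$-bit arithmetic give $z$ to $N$ bits. The pair (9) then satisfies (d). □

This completes the proof of Theorem 5.

## 5. Decoding smaller HMMs

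We now show that no smaller example exists. The results of this section allow any initial distribution on the states.

The *forward vector* of an annotation of $x_1\dots x_i$ lists, for each state, the probability of generating this prefix with this annotation and ending in that state. We say that an HMM has *few directions* if, for every sequence of length $n$, the non-zero forward vectors of its annotations lie on $n^{O(1)}$ rays from the origin.

**Lemma 8.** *A fixed HMM with few directions can be decoded in polynomial time. An HMM has few directions if it has polynomially many feasible annotations of each length, or if every annotation has a bounded number of feasible state paths.*

**Proof.** Extending an annotation by one label applies a non-negative linear map to its forward vector. Among annotations of a prefix whose vectors lie on one ray, it therefore suffices to keep one with the longest vector. Doing this from left to right keeps polynomially many vectors, each with $O(n)$ bits.

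The first sufficient condition is immediate. For the second, we count as in [2, Section 5.4]. The probability of a path depends only on how often it uses each parameter of the model, so it takes $n^{O(1)}$ values. Each coordinate of a forward vector is a sum of a bounded number of such values. □

The three-state case of the next theorem was observed in [2, Section 6]. We include a short proof.

**Theorem 9.** *Let $H$ be a fixed HMM with rational probabilities and no silent states.*

(i) *If $H$ has one label, at most three states, or at most six transitions, then a most probable annotation can be found in polynomial time.*

(ii) *If $H$ has one output symbol, then its decoding problem is not NP-hard under polynomial-time many-one reductions, unless* P = NP.

**Proof.** For (i), we show that $H$ has few directions.

Suppose first that at most one label belongs to more than one state. This covers all HMMs with one label or at most three states. Consider the last position of an annotation whose label belongs to a single state. That position and its label determine the ray of the forward vector there, and they determine all later labels. At most one annotation has no such position. Hence there are $O(n)$ rays.

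Now suppose that $H$ has at most six transitions and at least five states. Every state has an outgoing transition. So at most one state $g$ has two outgoing transitions, and all others have exactly one. Unless $g$ exists and both of its transitions lead back to it, there are only $O(n)$ paths of length $n$.

Otherwise, let $\lambda_1,\lambda_2$ be the label strings of the two cycles through $g$. A path that avoids $g$ is determined by its first state and its length. Any other path consists of an initial part, a sequence of complete cycles, and part of one more cycle. The initial and final parts have a bounded number of possibilities.

- If $\lambda_1$ and $\lambda_2$ are powers of a common string, there is a bounded number of feasible annotations of each length.
- If they are not, every string has at most one factorization into copies of $\lambda_1$ and $\lambda_2$ [8, Section 1.2]. Each annotation then has a bounded number of paths.

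Lemma 8 applies in both cases.

The remaining HMMs have at most six transitions and four states, with two labels of two states each. The transition matrix splits into four $2\times2$ blocks, one for each ordered pair of labels. An invertible block contains at least two transitions. If three blocks are invertible, then each has exactly one transition per row, and the fourth block is empty. A path is then determined by its first state and its annotation, so Lemma 8 applies.

Suppose instead that at most two blocks are invertible. After a step through a singular block, the forward vector is zero or lies on a ray determined by that block and the current symbol. After the last such step, or from the beginning if there is none, the labels follow a walk in a directed graph with two vertices and at most two edges. There are polynomially many such walks of length at most $n$, and hence polynomially many rays. This proves (i).

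For (ii), we adapt Berman's argument for unary languages [1]. An instance of the decoding problem is determined by a length and a threshold. Suppose that SAT reduces to this problem. Given a formula, we fix its variables one at a time. We maintain a list of partially assigned formulas that contains a satisfiable formula exactly when the original is satisfiable.

In each round, we replace every formula by its two restrictions and apply the reduction to each. Among formulas mapped to the same length, we keep only one with the smallest threshold. If any of them is satisfiable, so is the one we keep. Only polynomially many lengths can occur, so the list stays polynomial in size. After the last round we evaluate the remaining formulas directly. This decides SAT in polynomial time. □

## 6. Conclusion

Exact decoding is NP-hard for a fixed HMM with four states, seven transitions, two labels and two symbols. Unless P = NP, each of these numbers is the minimum among HMMs without silent states that are hard under many-one reductions. The hard model contains no sub-models for arithmetic or logic. The entire reduction is carried by the sequence, and it works for all rational probabilities satisfying (1). Consequently, no extension of the algorithms in [2] can decode all four-state HMMs in polynomial time unless P = NP.

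Two questions remain. First, we have not classified all four-state HMMs. In particular, we make no claim about the specific model in Fig. 20(b) of [2]. Even on our topology, there are probabilities covered neither by Theorem 5 nor by the easy case at the end of Section 3. Second, our forced words rely on transitions and emissions of probability zero. We do not know whether a four-state HMM can be NP-hard to decode when all of its probabilities are positive.

## References

[1] P. Berman, Relationship between density and deterministic complexity of NP-complete languages, in: ICALP 1978, Lecture Notes in Comput. Sci., vol. 62, Springer, 1978, pp. 63–71.

[2] B. Brejová, D.G. Brown, T. Vinař, The most probable annotation problem in HMMs and its application to bioinformatics, J. Comput. System Sci. 73 (2007) 1060–1077.

[3] F. Casacuberta, C. de la Higuera, Computational complexity of problems on probabilistic grammars and transducers, in: ICGI 2000, Lecture Notes in Comput. Sci., vol. 1891, Springer, 2000, pp. 15–24.

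[4] C.P. de Campos, New results for the MAP problem in Bayesian networks, arXiv:1007.3884, 2010.

[5] J. Goodman, Parsing inside-out, PhD thesis, Harvard University, 1998, arXiv:cmp-lg/9805007.

[6] S. Jantsch, J. Piribauer, C. Baier, Witnessing subsystems for probabilistic systems with low tree width, arXiv:2109.08326, 2021.

[7] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, 1972, pp. 85–103.

[8] M. Lothaire, Combinatorics on Words, Addison-Wesley, 1983.

[9] R.B. Lyngsø, C.N.S. Pedersen, The consensus string problem and the complexity of comparing hidden Markov models, J. Comput. System Sci. 65 (3) (2002) 545–569.

[10] M. Nánási, T. Vinař, B. Brejová, Sequence annotation with HMMs: New problems and their complexity, arXiv:1210.2587, 2012.
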